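\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sh}{\operatorname{Sh}}

\title{Lower bounds for sketched least squares\\ with Kronecker lower subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a matrix consists of $N$ columns of a $D$-fold Kronecker product, indexed by a lower set, a row can be drawn from its exact leverage score distribution in $\mathcal O(D)$ operations. Using $K$ such rows still takes about $KN$ operations. We show that, under the randomized Orthogonal Vectors hypothesis, this cost cannot be reduced by any power of $N$ for worst-case lower sets with $D=\mathcal O(\log N)$ and polynomially large $K\ge20N\ln N$. The bound holds for computing the sketched least squares solution to inverse polynomial accuracy, with Legendre polynomials on any fixed Gauss grid of at least two points. With at least three points, it holds even for computing the weights of the sampled rows to relative error $1/N$. In both results the input rows are random, drawn by the leverage score sampler itself. We also prove an unconditional limit for index sets that are not lower. A row selection rule that treats the factors separately, and is accurate for all invertible $2\times2$ factors, needs a number of rows at least proportional to the number of sets shattered by the index set.
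\end{abstract}

\noindent\textbf{Keywords:} Leverage score sampling, Kronecker product, Least squares, Fine-grained complexity, Shattering

\section{Introduction}

Row sampling is a common way to shrink a least squares problem $\min_{\bm x}\|\bm A\bm x-\bm b\|_2$ whose matrix has $N$ columns and far more rows. One draws $K$ rows, rescales them, and computes
\begin{equation}\label{eq:sketched}
\tilde{\bm x}=\operatorname*{arg\,min}_{\bm x\in\mathbb R^N}\|\bm S\bm A\bm x-\bm S\bm b\|_2,
\end{equation}
where $\bm S$ records the rows and their weights. If the rows follow the leverage scores of $\bm A$, then $K=\mathcal O(N\log N)$ gives a residual within a constant factor of the optimum with good probability.

Malik, Xu, Cheng, Becker, Doostan and Narayan \cite{malik} showed that drawing these rows is almost free when $\bm A$ is a lower column subset of a Kronecker product of $D$ factors. After each factor has been preprocessed on its own, an exact sample costs $\mathcal O(D)$ operations, whatever the size and shape of the lower set. One might hope to improve this result in two ways:
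\begin{enumerate}
\item[(i)] Use the same structure to accelerate the rest of \eqref{eq:sketched}. The sampler returns a row without its weight, and the direct formula for the weight has $N$ terms. The weights and the solve therefore each cost about $KN$ operations.
\item[(ii)] Keep the form of the sampler while allowing other column subsets, a direction raised in the conclusion of \cite{malik}.
\end{enumerate}
This paper proves lower bounds for both.

\subsection{Contributions}

The first two results assume the randomized Orthogonal Vectors (OV) hypothesis. They concern worst-case lower sets in dimension $D=\mathcal O(\log N)$, with polynomially many rows that are drawn by the sampler of \cite{malik} and supplied as input.
\begin{itemize}
\item For every fixed Gauss--Legendre factor and $K\ge20N\ln N$, no algorithm computes $\tilde{\bm x}$ to inverse polynomial accuracy for all right-hand sides in time $\mathcal O(KN^{1-\delta})$ (Theorem~\ref{thm:solve}). Plain Richardson iteration thus has the optimal exponent. The hard matrices $\bm S\bm A$ have condition number at most $\sqrt3$.
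\item For Gauss--Legendre factors with at least three points, and for almost any other fixed factor, the scores of the sampled rows cannot be computed to relative error $N^{-\theta}$, $0<\theta\le1$, in time $\mathcal O(N^{\theta-\delta})$ per row (Theorem~\ref{thm:weights}). Polynomial preprocessing does not help. For $\theta=1$ the exponent matches direct summation.
\item Unconditionally, a rule that treats the factors separately and is accurate for all invertible $2\times2$ factors needs $\Omega(|\Sh(\Jc)|)$ rows, where $\Sh(\Jc)$ is the family of sets shattered by the index set $\Jc$ (Theorem~\ref{thm:shatter}). For sufficiently dense random $\Jc$, enlarging $\Jc$ to a lower set is optimal among such rules up to a logarithm, even when this nearly squares its size. The hard factors in this result are extremely ill-conditioned.
\end{itemize}

\subsection{Related Work}

\paragraph{Structured sampling and solvers}
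Sampling from mixtures of product measures is standard in weighted polynomial least squares; see \cite{cohen,malik}. For a full Kronecker product the scores factorize, and Fahrbach, Fu and Ghadiri \cite{fahrbach} use the product structure to solve the regression problem in time subquadratic in $N$. An arbitrary column subset is a Khatri--Rao product. Bharadwaj et al.\ \cite{bharadwaj} sample such matrices exactly in polynomial time by combining the Gram matrices of all the factors. Theorem~\ref{thm:shatter} shows that some exchange of information between factors is necessary.

\paragraph{Worst-case lower bounds}
The closest earlier result is due to Bringmann et al.\ \cite[Theorems 2 and 3]{bringmann}. They prove quadratic OV-hardness of the non-equispaced Fourier transform and of sparse multipoint evaluation, with both the frequencies and the points chosen by an adversary. Backurs, Indyk and Schmidt \cite{backurs} prove quadratic hardness of high-accuracy kernel methods on worst-case data. Musco et al.\ \cite[Corollary 24]{musco} reduce triangle detection to computing accurate leverage scores of general matrices. These results do not cover \eqref{eq:sketched} in our setting. Here the rows are random, the columns are downward closed, and the task is to apply the pseudoinverse of a well-conditioned matrix.

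\paragraph{Random self-reduction and preconditioning}
Recovering a worst-case answer from values of a polynomial at correlated, individually random points is a classical idea, used in fine-grained complexity in \cite{ball,boix}. We use an alternating sum of this kind, arranged so that each point has exactly the leverage score distribution. To obtain matrix-vector products from a solver, we use sketch-based preconditioning \cite{rokhlin} with the roles exchanged: the solver for the large problem preconditions a small subsample of it.

\paragraph{Shattering}
A set system shatters at least as many sets as it has members \cite{pajor}, and the link between shattering and inclusion matrices is well known \cite{anstee}. The proof of Theorem~\ref{thm:shatter} uses that link. Its compactness step is similar in spirit to the Ramsey arguments used against local algorithms \cite{naor}.

\section{Preliminaries}

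\subsection{Leverage Score Sampling on Lower Column Subsets}

Let $\bm A^{(d)}\in\mathbb R^{M_d\times N_d}$, $d\in[D]$, have full column rank, and let $q^{(d)}_j(r)$ be entry $(r,j)$ of the orthonormal factor in its thin QR decomposition. For a set $\Jc\subseteq\prod_d[N_d]$ of size $N$, put
\[
\bm A=\Big(\bigotimes_{d=1}^D\bm A^{(d)}\Big)_{:,\Jc}.
\]
The set $\Jc$ is \emph{lower} if it contains every multi-index that is entrywise at most one of its members. We identify a multi-index with entries in $\{1,2\}$ with the set of coordinates at which it equals $2$.

\begin{proposition}[{\cite[Section 3]{malik}}]\label{prop:source}
If $\Jc$ is lower, the leverage score of row $\bm m=(m_1,\dots,m_D)$ of $\bm A$ is
\begin{equation}\label{eq:tau}
\tau(\bm m)=\sum_{\bm\alpha\in\Jc}\prod_{d=1}^Dq^{(d)}_{\alpha_d}(m_d)^2 .
\end{equation}
To draw a row with law $\tau/N$, pick $\bm\alpha\in\Jc$ uniformly, and then pick the $m_d$ independently with laws $q^{(d)}_{\alpha_d}(\cdot)^2$.
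\end{proposition}

A \emph{sample} is a list $\bm m_1,\dots,\bm m_K$ of independent rows with this law. Its sketch is given by $(\bm S\bm b)_i=s_i\,b(\bm m_i)$, with weights $s_i=\sqrt{N/(K\tau(\bm m_i))}$. If $\bm Q$ is an orthonormal basis for the range of $\bm A$, every row of $\bm S\bm Q$ has squared norm $N/K$. The matrix Chernoff inequality \cite[Theorem 1.1]{tropp} therefore gives
\begin{equation}\label{eq:chernoff}
\mathbb P\big[\|(\bm S\bm Q)^\top\bm S\bm Q-\bm I\|_2>1/2\big]\le2Ne^{-K/(10N)},
\end{equation}
which is at most $2/N$ when $K\ge20N\ln N$. We also use the matrix Bernstein inequality \cite[Theorem 1.4]{tropp}: for independent centered symmetric matrices $\bm X_j$ of order at most $N$, with $\|\bm X_j\|_2\le R$ and $\|\sum_j\E\bm X_j^2\|_2\le R'$,
\begin{equation}\label{eq:bernstein}
\mathbb P\Big[\Big\|\sum_j\bm X_j\Big\|_2\ge t\Big]\le2N\exp\Big(-\frac{t^2}{2R'+2Rt/3}\Big).
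\end{equation}

When all factors are equal we drop the superscript $(d)$. If $q_1$ has no zero entry, we write $\psi=q_2/q_1$.

\begin{definition}[Gauss--Legendre Factor]
Let $M\ge2$, and let $t_r$ and $w_r$ be the nodes and weights of the $M$-point Gauss rule for the uniform probability measure on $[-1,1]$. The \emph{$M$-point Gauss--Legendre factor} is the $M\times M$ matrix with entries $q_j(r)=\sqrt{w_r}\,P_{j-1}(t_r)$, where $P_0,P_1,\dots$ are the orthonormal Legendre polynomials.
\end{definition}

This matrix is orthogonal, and $\psi(r)=\sqrt3\,t_r$. \emph{Reflecting} $r$ means replacing it by the index of the node $-t_r$. Reflection preserves $q_1$ and changes the sign of $\psi$.

\subsection{Orthogonal Vectors}

In the OV problem we are given $h$ \emph{queries} and $h$ \emph{data vectors} in $\{0,1\}^{\lceil c_0\log_2h\rceil}$, and must decide whether some query has inner product zero with some data vector.

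\begin{hypothesis}[Randomized OV]\label{hyp:ov}
For every $\eta>0$ there is a $c_0$ for which no bounded-error randomized algorithm solves OV in time $\mathcal O(h^{2-\eta})$.
\end{hypothesis}

This follows from the randomized Strong Exponential Time Hypothesis \cite{williams}. We work on a word RAM, with real numbers stored to $\Theta(\log^2N)$ bits. In our reductions $D=\mathcal O(\log N)$ and the factor is fixed, so all scores and weights lie between $N^{-\mathcal O(1)}$ and $N^{\mathcal O(1)}$. Rounding then changes values and probabilities by $N^{-\omega(1)}$, and we suppress it.

\section{Our Contribution: Lower Bounds for Kronecker Column Subsets}

We first state the bounds on running time, then the bound for general index sets. All proofs are in Section~\ref{sec:proofs}.

\subsection{The Cost of Using a Sample}

In this subsection $a\ge1$ is fixed, and the sample size is a function $K=K(N)=N^{a+o(1)}$ computable in time $\mathcal O(K)$. The main case is $K=\Theta(N\log N)$.

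\begin{theorem}[Hardness of the Sketched Solution]\label{thm:solve}
Assume Hypothesis~\ref{hyp:ov}. Let all factors equal the $M$-point Gauss--Legendre factor, with $M\ge2$ fixed. Put $\kappa=\log_M(1/\min_rw_r)$ and $\beta=2\kappa+4$. Let $K\ge20N\ln N$ and $0<\delta<1$. There is a constant $\Lambda$ such that no algorithm with running time $\mathcal O(KN^{1-\delta})$ has the following property.

For every lower set $\Jc$ with $D\le\Lambda\log N$, with probability at least $1-N^{-\delta}$ over the sample, the following holds for every $\bm b$. Given $\Jc$, the sample and the values $b(\bm m_i)$, the algorithm returns $\hat{\bm x}$ with
\[
\|\hat{\bm x}-\tilde{\bm x}\|_2\le K^{-\beta}\|\bm S\bm b\|_2,
\]
with probability at least $1-N^{-\delta}$ over its own randomness.
\end{theorem}

The exponent is sharp. The matrix $\bm B=\bm S\bm A$ can be formed in $\mathcal O(KND)$ operations. Since $\bm A$ has orthonormal columns, \eqref{eq:chernoff} shows that with probability at least $1-2/N$ the iteration $\bm x\leftarrow\bm x+\bm B^\top(\bm S\bm b-\bm B\bm x)$ halves the error at every step, for every $\bm b$. The task therefore takes $\mathcal O(KN\log N)$ arithmetic operations.

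For $M=2$ all weights are equal, so Theorem~\ref{thm:solve} applies even when the weights are known. For most factors the weights are a second obstacle.

\begin{theorem}[Hardness of the Weights]\label{thm:weights}
Assume Hypothesis~\ref{hyp:ov}. Let all factors equal a fixed matrix with algebraic entries, full column rank and at least two columns. Suppose that $q_1$ has no zero entry and that $\psi^2$ is not constant. Let $0<\delta\le\theta\le1$. There is a constant $\Lambda$ such that no algorithm with running time $\mathcal O(KN^{\theta-\delta})$ has the following property.

Given any lower set $\Jc$ with $D\le\Lambda\log N$ and a sample, it returns $\hat\tau_1,\dots,\hat\tau_K$ such that, for each $i$,
\[
\mathbb P\big[\,|\hat\tau_i-\tau(\bm m_i)|\le N^{-\theta}\tau(\bm m_i)\,\big]\ge1-N^{-\delta}.
\]
The probability is over the sample and the algorithm.
\end{theorem}

\begin{corollary}[Preprocessing Does Not Help]\label{cor:pre}
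Make the assumptions of Theorem~\ref{thm:weights}, and fix a polynomial bound on preprocessing time. For some $\Lambda$, no data structure for lower sets with $D\le\Lambda\log N$ returns the score of a sampled row to relative error $N^{-\theta}$, with probability at least $1-N^{-\delta}$, in time $\mathcal O(N^{\theta-\delta})$.
\end{corollary}

Thus drawing a row takes $\mathcal O(\log N)$ operations, while finding the probability of that row takes almost $N$.

\subsection{Index Sets That Are Not Lower}

\begin{definition}[Factorwise Rule]
A \emph{factorwise rule} with $K$ rows draws a seed whose law does not depend on the factors. For each $i\in[K]$ and $d\in[D]$, it then chooses coordinate $d$ of row $i$ as a measurable function of the seed and of $\bm A^{(d)}$. The rule may depend on $\Jc$ in any way.
\end{definition}

The rows need not be independent, and there is no limit on computation. The definition covers the sampler of Proposition~\ref{prop:source} run on any lower superset of $\Jc$, after any column permutations chosen from $\Jc$. It also covers the uniform and tensor product samplers tested in \cite{malik}.

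A family $\Jc$ of subsets of $[D]$ \emph{shatters} $U\subseteq[D]$ if every subset of $U$ has the form $\bm\alpha\cap U$ with $\bm\alpha\in\Jc$. Let $\Sh(\Jc)$ be the family of shattered sets. If $\Jc$ is lower, then $\Sh(\Jc)=\Jc$.

\begin{theorem}[Shattering Bound]\label{thm:shatter}
Let $\emptyset\ne\Jc\subseteq\{1,2\}^D$, $1\le C<\infty$ and $0\le\delta<1/2$. Consider a factorwise rule with $K$ rows, followed by any procedure that sees all factors, the seed and the entries of $\bm b$ in the selected rows. Suppose that for all invertible $2\times2$ factors and all $\bm b$, its output satisfies
\[
\|\bm A\hat{\bm x}-\bm b\|_2\le C\min_{\bm x}\|\bm A\bm x-\bm b\|_2
\]
with probability at least $1-\delta$. Then $K\ge(1-2\delta)\,|\Sh(\Jc)|$.
\end{theorem}

\subsection{Proofs}\label{sec:proofs}

The two conditional theorems share an encoding of OV, which we describe first. We then prove Theorem~\ref{thm:weights}, whose reduction is the simpler one.

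\paragraph{Encoding.}
Put $\eta=\delta/(3a)$, take $c_0$ from Hypothesis~\ref{hyp:ov}, and consider an OV instance with $h$ large. Put $n=\lceil h^{1/a}\rceil$. Every index set below has $N=\Theta(n)$, so $K=h^{1+o(1)}$.

For a constant $L$, pad the vectors with zeros and cut them into $k=\lceil\lceil c_0\log_2h\rceil/L\rceil$ segments of length $L$. Let $V_j=\{j\}\times\{0,1\}^L$ and $V=V_1\cup\dots\cup V_k$. The $\mathcal O(\log n)$ elements of $V$ will be coordinates of the Kronecker product. A data vector with segments $v_1,\dots,v_k$ gives a \emph{face} $e=\{(j,v_j):j\in[k]\}$. Query $i$ gives the set $T_i$ of all $(j,v)\in V$ such that $v$ is orthogonal to its $j$th segment. The two vectors are orthogonal exactly when $e\subseteq T_i$.

The notation $\mathcal O^*(\cdot)$ hides factors $C^kh^{o(1)}$, where $C$ depends only on the factor matrix. Finitely many such $C$ occur. We fix $L$ so large that every hidden factor, and every product of two, is at most $n^{\delta/10}$ for large $h$.

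Split the data vectors into $\lceil h/g\rceil$ \emph{groups} of size at most $g$, where $g\le n^{1-\delta/2}$ is chosen later. For one group, let $E$ be its set of faces and $\Delta$ the family of all subsets of those faces. Then $\Delta$ is lower and $|\Delta|\le2^kg$. From $\Delta$ we will build a lower set $\Jc$, which determines $N$ and $K$. Split the queries into $h^{o(1)}$ \emph{chunks} of size $K$, repeating queries if necessary.

\begin{lemma}\label{lem:trial}
Let $\rho\in(0,1]$ depend only on the factor. Suppose that for every group and chunk there is a randomized trial, with expected time $\mathcal O^*(Kg\,n^{-\delta/2})$, that reports only genuine orthogonal pairs. Suppose it reports one with probability at least $\rho^k/8$ whenever the group and chunk contain one. Then Hypothesis~\ref{hyp:ov} is false.
\end{lemma}

\begin{proof}
Run each trial $\lceil24\rho^{-k}\rceil$ times. An existing pair goes undetected with probability at most $e^{-3}$. The expected total time is $\mathcal O^*(h^2n^{-\delta/2})=\mathcal O(h^{2-\eta})$. Stopping at ten times this bound adds at most $1/10$ to the error probability. This contradicts the choice of $c_0$.
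\end{proof}

For $\omega\in\{0,1\}^k$, write $|\omega|=\sum_j\omega_j$.

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
Take $g=\lfloor n^{\theta-\delta/2}\rfloor$. Let $\Delta'$ be a copy of $\Delta$ on a disjoint copy of $V$; the two families share only the empty set. Add a set $P$ of further coordinates and put
\[
\Jc=\{e\cup f:\ e\in\Delta\cup\Delta',\ f\subseteq P\}.
\]
Choose $|P|$ so that $n\le N<2n$, which is possible because $2|\Delta|\le n$. This set is lower and has $D\le\Lambda\log N$ for a constant $\Lambda$. Suppose the algorithm exists for this $\Lambda$. By \eqref{eq:tau},
\[
\tau(\bm m)=F(\bm m)\prod_{d\in P}\big(1+\psi(m_d)^2\big)\prod_{d=1}^Dq_1(m_d)^2,
\qquad
F(\bm m)=\sum_{e\in\Delta\cup\Delta'}\prod_{d\in e}\psi(m_d)^2.
\]
The two products are easy to compute, and $F=\mathcal O^*(g)$. An estimate of $\tau(\bm m)$ with relative error $N^{-\theta}$ therefore gives $F(\bm m)$ with absolute error $\mathcal O^*(n^{-\delta/2})$.

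\emph{Rows.} Do the following independently for each query $i$ in the chunk. Draw $\bm\alpha$ and a row $\bm m$ as in Proposition~\ref{prop:source}. Obtain $\bm m'$ from $\bm m$ by redrawing the coordinates in $T_i$, using the same $\bm\alpha$. Let $\bm m_i^\omega$ agree with $\bm m'$ on each $V_j$ with $\omega_j=1$, and with $\bm m$ elsewhere. Given $\bm\alpha$, the coordinates of $\bm m_i^\omega$ are independent and have the laws required by Proposition~\ref{prop:source}. Hence, for each fixed $\omega$, the list $(\bm m_i^\omega)_{i\le K}$ is distributed as a sample. Run the algorithm on all $2^k$ lists.

\emph{Alternating sum.} Fix $i$ and put $\zeta_d=\psi(m_d)^2-\psi(m'_d)^2$. A member of $\Delta\cup\Delta'$ that is not in $E$ misses some $V_j$, so its term in $F$ cancels on summing over $\omega_j$ with alternating signs. Thus
\[
Z_i:=\sum_\omega(-1)^{|\omega|}F(\bm m_i^\omega)=\sum_{e\in E}\prod_{d\in e}\zeta_d .
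\]
Since $\zeta_d=0$ outside $T_i$, we have $Z_i=0$ if no face lies in $T_i$.

Suppose instead that a face $e$ lies in $T_i$. Choose $r,r'$ and $\gamma\in(0,1]$ with $\psi(r)^2-\psi(r')^2\ge\gamma$, and put $\rho=q_1(r)^2q_1(r')^2$. With probability at least $1/2$ we have $\bm\alpha\cap V=\emptyset$. Given such an $\bm\alpha$, the $\zeta_d$ are independent, and for $d\in e$ each of the events $\zeta_d\ge\gamma$ and $\zeta_d\le-\gamma$ has probability at least $\rho$. Condition also on the $\zeta_d$ with $d\notin e$. Then $Z_i$ is multilinear in the remaining $k$ variables, and their full product has coefficient $1$.

For any numbers $X$ and $Y$, one of the two events above forces $|\zeta_dX+Y|\ge\gamma|X|$. Induction on the number of variables gives $|Z_i|\ge\gamma^k$ with conditional probability at least $\rho^k$. The unconditional probability is at least $\rho^k/2$.

\emph{The trial.} Except with probability $2^kN^{-\delta}$, all $2^k$ estimates for query $i$ are accurate. They then give $Z_i$ with error $\mathcal O^*(n^{-\delta/2})<\gamma^k/3$. Whenever the estimate of $|Z_i|$ exceeds $\gamma^k/2$, compare query $i$ directly with the whole group, and stop if a pair is found.

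An existing pair leads to a report with probability at least $\rho^k/2-2^kN^{-\delta}\ge\rho^k/8$. Unsuccessful comparisons take expected time $\mathcal O^*(KgN^{-\delta})$. Everything else takes time $\mathcal O^*(KN^{\theta-\delta})=\mathcal O^*(Kg\,n^{-\delta/2})$. Lemma~\ref{lem:trial} gives a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pre}]
Choose $a\ge1$ so that preprocessing takes time $\mathcal O(N^a)$, and put $K=\lceil N^a\rceil$. Building the structure and querying it $K$ times would contradict Theorem~\ref{thm:weights}.
\end{proof}

For Theorem~\ref{thm:solve}, an alternating sum of solutions would not cancel, because each sample has its own Gram matrix. We first remove that matrix by repeated calls to the solver.

\begin{proof}[Proof of Theorem~\ref{thm:solve}]
\emph{Step 1: the index set.} Take $g=\lfloor n^{1-\delta/2}\rfloor$. The coordinates are $V$, a set $P$ with $n\le M^{|P|}<Mn$, and a set $I$ on which every multi-index equals $1$. Let $\Jc_1=\Delta\setminus\{\emptyset\}$, and let $\Jc_2$ consist of all $M^{|P|}$ multi-indices that equal $1$ outside $P$. Their disjoint union $\Jc$ is lower, and $N=\Theta(n)$.

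Choose $|I|=\mathcal O(\log N)$ so that $K^2(\max_rw_r)^{|I|}\le1/N$. The rows of a sample are then distinct with probability at least $1-1/N$. We have $D\le\Lambda\log N$ for a constant $\Lambda$. Suppose the algorithm, which we call the solver, exists for this $\Lambda$.

The \emph{cell} of a row $\bm m$ is its restriction $c\in[M]^P$ to $P$. Define
\[
u(\bm m)=\prod_{d\notin P}q_1(m_d),\qquad
\nu(c)=\prod_{d\in P}w_{c_d},\qquad
F(\bm m)=\sum_{e\in\Jc_1}\prod_{d\in e}\psi(m_d)^2.
\]
Then $\sum_c\nu(c)=1$ and $\nu(c)\ge N^{-\kappa}$. Also $F\le\Gamma:=3^k|\Jc_1|=\mathcal O^*(g)$, and $\Gamma+2\le N$ for large $h$. Since the factor is orthogonal, \eqref{eq:tau} becomes
\[
\tau(\bm m)=u(\bm m)^2\big(1+\nu(c)F(\bm m)\big).
\]
A sampled row lies in cell $c$ with probability $(1+|\Jc_1|\nu(c))/N$.

For a sample, write $\nu_i$ for the value of $\nu$ at the cell of $\bm m_i$, and put $\sigma_i=s_iu(\bm m_i)$. Then
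\begin{equation}\label{eq:sigma}
\frac{N}{K(1+\Gamma)}\le\sigma_i^2\le\frac NK .
\end{equation}
Split $\bm B=\bm S\bm A=[\bm B_1\ \bm B_2]$ according to $\Jc_1$ and $\Jc_2$. The first block has entries
\[
(\bm B_1)_{ie}=\sigma_i\sqrt{\nu_i}\prod_{d\in e}\psi(m_{i,d}).
\]
Because the factor is invertible, the range of $\bm B_2$ consists of the vectors that are a multiple of $(\sigma_i)$ on each cell. The orthogonal projector $\bm\Pi$ onto this range is thus block diagonal, with one rank-one block per occupied cell. Put
\[
\bm H=(\bm I-\bm\Pi)\bm B_1,\qquad \bm G=\bm H^\top\bm H.
\]

Call the sample \emph{good} if the following hold:
\begin{enumerate}
\item[(a)] its rows are distinct, and the solver's guarantee holds for it;
\item[(b)] $\|\bm B^\top\bm B-\bm I\|_2\le1/2$;
\item[(c)] every cell has at least two rows, and every cell with $\Gamma\nu(c)\le1$ has at most $4K/N$ rows.
\end{enumerate}
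The expected count in any cell is at least $K/N\ge20\ln N$, and it is at most $2K/N$ when $\Gamma\nu(c)\le1$. By the scalar Chernoff bounds, (c) fails with probability at most $N(e^{-K/(8N)}+e^{-2K/(3N)})=\mathcal O(1/N)$. Together with \eqref{eq:chernoff}, this shows that the sample is good with probability $1-\mathcal O(N^{-\delta})$.

For a good sample, $\bm G^{-1}$ is a principal submatrix of $(\bm B^\top\bm B)^{-1}$, so $\bm G$ has spectrum in $[1/2,3/2]$. Eliminating the $\Jc_2$ variables in \eqref{eq:sketched} gives
\begin{equation}\label{eq:schur}
\tilde{\bm x}_{\Jc_1}=\bm G^{-1}\bm H^\top\bm S\bm b .
\end{equation}

\emph{Step 2: from solving to multiplying.} Let $\xi_1,\dots,\xi_K$ be signs, and put $y_i=\sigma_i\xi_i$, so that $\|\bm y\|_2\le\sqrt N$. We show how to approximate
\[
\bm v=\bm H^\top\bm y
\]
for a good sample. Keep each cell independently with probability
\[
\pi_c=\min\{1,\ 500\,\Gamma\nu(c)\ln N\}.
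\]
Let $\bm W$ be diagonal, with entry $1/\pi_c$ on the rows of a kept cell $c$ and zero elsewhere. Note that $\|\bm W\|_2\le N^\kappa$. Put $\widehat{\bm G}=\bm H^\top\bm W\bm H$.

Write $\bm G=\sum_c\bm G_c$, where $\bm G_c$ is the contribution of the rows in cell $c$. If $\pi_c<1$, the cell has at most $4K/N$ rows. Each of the corresponding rows of $\bm B_1$ has squared norm at most $(N/K)\nu(c)\Gamma$. Since $\bm I-\bm\Pi$ is a contraction on each cell, $\|\bm G_c\|_2\le4\Gamma\nu(c)$. Apply \eqref{eq:bernstein} to the matrices $(\mathbf 1[c\text{ kept}]/\pi_c-1)\bm G_c$, with $R=4/(500\ln N)$, $R'=3R/2$ and $t=1/4$. For large $N$, with probability at least $1-1/N$,
\begin{equation}\label{eq:precond}
\|\widehat{\bm G}-\bm G\|_2\le1/4,\qquad\text{and hence}\qquad\|\bm I-\bm G^{-1}\widehat{\bm G}\|_2\le1/2 .
\end{equation}

Start with $\bm z_0=\bm0$. At step $\ell$, call the solver with the values
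\begin{equation}\label{eq:rhs}
b(\bm m_i)=u(\bm m_i)\xi_i-(\bm W\bm H\bm z_\ell)_i/s_i ,
\end{equation}
for which $\bm S\bm b=\bm y-\bm W\bm H\bm z_\ell$. Add the $\Jc_1$ part of its answer to $\bm z_\ell$. If the call succeeds, \eqref{eq:schur} gives
\[
\bm z_{\ell+1}=\bm z_\ell+\bm G^{-1}(\bm v-\widehat{\bm G}\bm z_\ell)+\bm\epsilon_\ell,
\qquad
\|\bm\epsilon_\ell\|_2\le K^{-\beta}\|\bm y-\bm W\bm H\bm z_\ell\|_2 .
\]
Let $\bm z^*=\widehat{\bm G}^{-1}\bm v$. Under \eqref{eq:precond} we have $\|\bm z^*\|_2\le5\sqrt N$ and
\[
\|\bm z_{\ell+1}-\bm z^*\|_2\le\tfrac12\|\bm z_\ell-\bm z^*\|_2+\|\bm\epsilon_\ell\|_2 .
\]
By induction, $\|\bm z_\ell\|_2\le11\sqrt N$ and $\|\bm\epsilon_\ell\|_2\le16K^{-\beta}N^{\kappa+1/2}\le1$ as long as the calls succeed. We abandon the trial if the first bound is violated. After $\mathcal O(\log K)$ steps,
\begin{equation}\label{eq:verror}
\|\widehat{\bm G}\bm z_\ell-\bm v\|_2=\mathcal O(K^{-\beta}N^{\kappa+1/2})=o(K^{-\kappa-3}).
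\end{equation}

Computing \eqref{eq:rhs} and $\widehat{\bm G}\bm z_\ell$ requires $s_i$ and the rows of $\bm B_1$ only in the kept cells. These are computed directly, in time $\mathcal O^*(g)$ per row. The expected number of such rows, over the sample and the choice of cells, is
\[
\frac KN\sum_c\big(1+|\Jc_1|\nu(c)\big)\pi_c\le\frac KN\big(500\,\Gamma\ln N+|\Jc_1|\big)=\mathcal O^*(Kg/n).
\]
The whole of Step 2 therefore takes expected time
\begin{equation}\label{eq:time}
\mathcal O^*(KN^{1-\delta}+Kg^2/n)=\mathcal O^*(Kg\,n^{-\delta/2}).
\end{equation}
For a random sample, it achieves \eqref{eq:verror} with probability $1-\mathcal O^*(n^{-\delta})$.

\emph{Step 3: inserting the queries.} Draw one sample and independent uniform signs $\xi_i$. Obtain $\bm m_i^\omega$ from $\bm m_i$ by reflecting the coordinates in $T_i\cap V_j$ for every $j$ with $\omega_j=1$. Such reflections preserve $\tau$, so each list $(\bm m_i^\omega)_{i\le K}$ is distributed as a sample. They also preserve the cells and the $\sigma_i$. Hence $\bm\Pi$ and $\bm y$ are the same for every $\omega$.

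Let $\bm v^\omega$ be the vector $\bm v$ for list $\omega$. Let $\bar\xi_i$ be the average of the signs in the cell of row $i$, weighted by $\sigma^2$, so that $((\bm I-\bm\Pi)\bm y)_i=\sigma_i(\xi_i-\bar\xi_i)$. A face $e\in E$ has exactly one element in each $V_j$, and $\psi$ is odd. Therefore
\begin{equation}\label{eq:signal}
Z_e:=2^{-k}\sum_\omega(-1)^{|\omega|}v^\omega_e
=\sum_{i:\ e\subseteq T_i}\sigma_i^2(\xi_i-\bar\xi_i)\sqrt{\nu_i}\prod_{d\in e}\psi(m_{i,d}).
\end{equation}
In particular, $Z_e=0$ unless the data vector of $e$ is orthogonal to a query in the chunk.

Suppose that $e\subseteq T_i$ for some $i$, and put $\rho=\min_rw_r$. We bound term $i$ of \eqref{eq:signal} from below. Under either law $q_1^2$ or $q_2^2$, we have $\psi\ne0$ with probability at least $\rho$. So the product over $e$ is nonzero with probability at least $\rho^k$. When it is nonzero, its reciprocal is $\mathcal O^*(1)$ in magnitude, so its magnitude is at least $1/N$.

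Except with probability $\mathcal O(1/N)$, the cell of row $i$ contains another row. By \eqref{eq:sigma}, the coefficient of $\xi_i$ in $\xi_i-\bar\xi_i$ is then at least $1/(2+\Gamma)$. For at least one of the two values of $\xi_i$, it follows that $|\xi_i-\bar\xi_i|\ge1/(2+\Gamma)$. Thus, with probability at least $(\rho^k-\mathcal O(1/N))/2$, term $i$ has magnitude at least
\[
\frac{N}{K(1+\Gamma)}\cdot\frac1{2+\Gamma}\cdot N^{-\kappa/2}\cdot\frac1N\ \ge\ K^{-\kappa-3}.
\]
Reflecting one fixed coordinate $d\in e$ of $\bm m_i$ preserves the law of the sample. It changes the sign of term $i$ and leaves every other term unchanged. One of the two resulting sums is at least as large in magnitude as term $i$. Consequently,
\[
\mathbb P\big[\,|Z_e|\ge K^{-\kappa-3}\,\big]\ge\rho^k/4-\mathcal O(1/N).
\]

\emph{Step 4: the trial.} Run Step 2 on all $2^k$ lists and estimate every $Z_e$. Take a face whose estimate is largest in magnitude, and compare its data vector directly with all queries in the chunk. If \eqref{eq:verror} holds for every list and some $|Z_e|$ is at least $K^{-\kappa-3}$, then the chosen face has $Z_e\ne0$, and a pair is found. When a pair exists, this happens with probability at least $\rho^k/4-\mathcal O^*(n^{-\delta})\ge\rho^k/8$. The expected time obeys \eqref{eq:time}, so Lemma~\ref{lem:trial} gives a contradiction.
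\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shatter}]
Take
\[
\bm A^{(d)}=\begin{pmatrix}1&1\\0&\varepsilon_d\end{pmatrix},\qquad0<\varepsilon_d\le1.
\]
Identify rows as well as columns with subsets of $[D]$, and write $\varepsilon^U=\prod_{d\in U}\varepsilon_d$. Entry $(\bm m,\bm\alpha)$ of $\bm A$ is $\varepsilon^{\bm m}\mathbf 1[\bm m\subseteq\bm\alpha]$.

Fix $U\in\Sh(\Jc)$. For each $T\subseteq U$ choose $\bm\alpha_T\in\Jc$ with $\bm\alpha_T\cap U=T$, and put
\[
\bm f=\frac1{\varepsilon^U}\sum_{T\subseteq U}(-1)^{|U\setminus T|}\bm A_{:,\bm\alpha_T}.
\]
For $\bm m\subseteq U$, inclusion--exclusion gives $f_{\bm m}=\mathbf 1[\bm m=U]$. For every other row, $|f_{\bm m}|\le2^{|U|}\max_{d\notin U}\varepsilon_d/\varepsilon^U$. Fix the $\varepsilon_d$ with $d\in U$, and take the others sufficiently small. The coordinate vector $\bm e_U$ is then at distance less than $1/C$ from the range of $\bm A$.

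No vector is at distance less than $1$ from both $\bm e_U$ and $-\bm e_U$. If row $U$ is not selected, the procedure sees the same data for $\bm b=\bm e_U$ and $\bm b=-\bm e_U$, and so fails for at least one of them. Row $U$ is therefore selected with probability at least $1-2\delta$.

Let $\phi_{i,d}(\varepsilon_d)$ be the indicator, as a function of the seed, that $d$ belongs to the $i$th selected row. A union bound gives
\begin{equation}\label{eq:hit}
\sum_{i=1}^K\E\Big[\prod_{d\in U}\phi_{i,d}(\varepsilon_d)\prod_{d\notin U}\big(1-\phi_{i,d}(\varepsilon_d)\big)\Big]\ge1-2\delta .
\end{equation}
Bounded sequences in $L^2$ have weakly convergent subsequences. Hence there is one sequence $\varepsilon\to0$ along which each of the finitely many functions $\phi_{i,d}(\varepsilon)$ converges weakly to a limit $\bar\phi_{i,d}$ with values in $[0,1]$. These limits do not depend on $U$.

In \eqref{eq:hit}, send the $\varepsilon_d$ to zero along this sequence one at a time, first for $d\notin U$ and then for $d\in U$. This order respects the condition under which \eqref{eq:hit} was derived. At each stage the remaining factors form a fixed bounded function of the seed, so weak convergence applies. We obtain
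\[
\sum_{i=1}^K\E\Big[\prod_{d\in U}\bar\phi_{i,d}\prod_{d\notin U}(1-\bar\phi_{i,d})\Big]\ge1-2\delta
\qquad\text{for every }U\in\Sh(\Jc).
\]
The left side is nonnegative for every $U\subseteq[D]$, and its sum over all $U$ is $K$.
\end{proof}

\section{Examples}

Three examples show the reach and the limits of these bounds.

\subsection{Gauss--Legendre weights}

For the Gauss--Legendre factor, $\psi(r)^2=3t_r^2$ is nonconstant exactly when $M\ge3$. Theorem~\ref{thm:weights} therefore covers the $4$-, $5$- and $20$-point rules used in \cite{malik}. For two-column factors its condition is also necessary. If $\psi^2$ is constant, then $q_2^2=q_1^2$ and $\tau(\bm m)=N\prod_dq_1(m_d)^2$.

Particular lower sets can be much easier. For the set of total degree $p$, the score $\tau(\bm m)$ is the sum of the coefficients of degree at most $p$ in $\prod_d\sum_jq_j(m_d)^2X^{j-1}$. This takes $\mathcal O(Dp^2)$ operations. Under Hypothesis~\ref{hyp:ov}, no shortcut of this kind covers all lower sets, although the sampler does.

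\subsection{Two columns}

Let $\Jc=\{(1,\dots,1),(2,\dots,2)\}$. This set shatters the empty set and all singletons. Although $N=2$, a factorwise rule as in Theorem~\ref{thm:shatter} needs at least $(1-2\delta)(D+1)$ rows.

\subsection{Random column subsets}

Any $\Jc$ can be handled by sampling for a lower superset $\mathcal L$. Indeed, with $\mathcal O(|\mathcal L|\log|\mathcal L|)$ rows, \eqref{eq:chernoff} applies to the span for $\mathcal L$, which contains the range of $\bm A$. If $\bm x^*$ is the full solution and $\bm r$ its residual, then with high probability $\|\bm A(\tilde{\bm x}-\bm x^*)\|_2^2\le2\|\bm S\bm r\|_2^2$. Since $\E\|\bm S\bm r\|_2^2\le\|\bm r\|_2^2$, Markov's inequality gives a constant-factor residual with probability at least $9/10$.

Now fix $\gamma\in(0,1/2)$, and form $\Jc$ by keeping each element of $\mathcal L=\{1,2\}^D$ independently with a common probability of at least $2^{-(1/2-\gamma)D}$. Let $T\subseteq U$ with $|U|\le(1+\gamma)D/2$. The probability that no $\bm\alpha\in\Jc$ has $\bm\alpha\cap U=T$ is at most $\exp(-2^{\gamma D/2})$. There are at most $3^D$ such pairs, and almost all subsets $U$ obey the size bound. With probability tending to one as $D\to\infty$, we thus have $|\Sh(\Jc)|=(1-o(1))2^D$, and Theorem~\ref{thm:shatter} gives
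\[
K\ge(1-2\delta-o(1))\,|\mathcal L| .
\]
Sampling for $\mathcal L$ is then optimal among factorwise rules up to a logarithm, although $N$ may be as small as about $|\mathcal L|^{1/2+\gamma}$.

\section{Conclusion}

Lower subset structure makes exact leverage score sampling cheap. Under the OV hypothesis, it does not in general reduce the cost of using the sampled rows accurately: the weights and the sketched solution both need essentially $KN$ operations, already for Legendre polynomials in logarithmic dimension. Beyond lower sets, shattering limits every rule that treats the factors separately and works for all of them.

Several cases are not covered. The time bounds do not apply to solutions of constant accuracy, to structured row sets, or to algorithms that generate their own rows together with the weights. The shattering bound allows arbitrarily ill-conditioned factors. It would be useful to know how many rows factorwise rules need as a function of the condition numbers.

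\begin{thebibliography}{99}

\bibitem{malik} O.~A. Malik, Y.~Xu, N.~Cheng, S.~Becker, A.~Doostan, A.~Narayan: Fast algorithms for least square problems with Kronecker lower subsets. arXiv:2209.05662 (2022).

\bibitem{cohen} A.~Cohen, G.~Migliorati: Optimal weighted least-squares methods. SMAI Journal of Computational Mathematics 3, 181--203 (2017).

\bibitem{fahrbach} M.~Fahrbach, T.~Fu, M.~Ghadiri: Subquadratic Kronecker regression with applications to tensor decomposition. arXiv:2209.04876 (2022).

\bibitem{bharadwaj} V.~Bharadwaj, O.~A. Malik, R.~Murray, L.~Grigori, A.~Bulu\c{c}, J.~Demmel: Fast exact leverage score sampling from Khatri--Rao products with applications to tensor decomposition. arXiv:2301.12584 (2023).

\bibitem{bringmann} K.~Bringmann, M.~Kapralov, M.~Makarov, V.~Nakos, A.~Yagudin, A.~Zandieh: Traversing the FFT computation tree for dimension-independent sparse Fourier transforms. arXiv:2107.07347 (2021).

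\bibitem{backurs} A.~Backurs, P.~Indyk, L.~Schmidt: On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. In: NeurIPS (2017).

\bibitem{musco} C.~Musco, P.~Netrapalli, A.~Sidford, S.~Ubaru, D.~P. Woodruff: Spectrum approximation beyond fast matrix multiplication: algorithms and hardness. arXiv:1704.04163 (2017).

\bibitem{ball} M.~Ball, A.~Rosen, M.~Sabin, P.~N. Vasudevan: Average-case fine-grained hardness. In: STOC (2017).

\bibitem{boix} E.~Boix-Adser\`a, M.~Brennan, G.~Bresler: The average-case complexity of counting cliques in Erd\H{o}s--R\'enyi hypergraphs. In: FOCS (2019).

\bibitem{rokhlin} V.~Rokhlin, M.~Tygert: A fast randomized algorithm for overdetermined linear least-squares regression. Proceedings of the National Academy of Sciences 105, 13212--13217 (2008).

\bibitem{pajor} A.~Pajor: Sous-espaces $\ell_1^n$ des espaces de Banach. Hermann, Paris (1985).

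\bibitem{anstee} R.~P. Anstee, L.~R\'onyai, A.~Sali: Shattering news. Graphs and Combinatorics 18, 59--73 (2002).

\bibitem{naor} M.~Naor, L.~Stockmeyer: What can be computed locally? SIAM Journal on Computing 24, 1259--1277 (1995).

\bibitem{tropp} J.~A. Tropp: User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics 12, 389--434 (2012).

\bibitem{williams} R.~Williams: A new algorithm for optimal 2-constraint satisfaction and its implications. Theoretical Computer Science 348, 357--365 (2005).

\end{thebibliography}
\end{document}
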